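# Receiver operating characteristic curve analysis with non-ignorable missing disease status and unrestricted cluster effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients in diagnostic studies often come in small clusters, each with its own level of disease and its own readiness to verify. We give every cluster two unknown intercepts, one in a logistic disease model and one in a non-ignorable logistic verification model, and leave their distribution unrestricted. Clusters of size three identify the common parameters without an instrumental variable, whereas pairs need not. The receiver operating characteristic (ROC) curve and the area under it (AUC) are then identified if every cluster has a verified member, and this requirement cannot be dropped. For $n$ clusters with at least $k$ verified members each, the minimax rate is $n^{-1/3}$ for $k=1$, $(\log n/n)^{1/2}$ for $k=2$, and $n^{-1/2}$ for $k\ge3$. One explicit estimator attains all three rates, and it is asymptotically normal in the last case.

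## 1. Introduction

Let $F_0$ and $F_1$ be the distribution functions of a biomarker among healthy and diseased individuals. Its diagnostic accuracy is described by

$$ROC(s)=1-F_1\{F_0^{-1}(1-s)\},\qquad AUC=\int_0^1 ROC(s)\,ds. \tag{1}$$

Estimation is difficult when only some patients receive the gold standard test and their selection depends on the disease status itself. Liu and Zhou (2010) treated this problem with parametric disease and verification models. Yu, Kim and Park (2018) instead specified the disease model among verified patients, and assumed an instrumental variable. Hu, Yu and Li (2024) showed that the instrument is unnecessary when both models are logistic and the biomarker is continuous. They also obtained root-$n$ estimators of (1).

Their identification argument reads the non-ignorability parameter from the curvature of the verification log odds, and it presumes that all patients share the same two intercepts. Yet siblings, patients of one physician, and lesions of one patient share unmeasured determinants of both disease and verification. This raises a question: what can be learned about the ROC curve if each small cluster has its own two intercepts, related in an arbitrary way to each other and to the biomarker?

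Earlier methods for clustered data do not answer it. Yuan and Little (2007) use parametric random effects. Skinner and D'Arrigo (2011) remove cluster effects from response weights by conditional logistic regression, but assume that response and outcome are independent given those effects. The panel selection estimator of Kyriazidou (1997) concerns a linear outcome equation and uses an exclusion restriction. Honoré and Kyriazidou (2019) add two fixed effects to the bivariate logit model of Schmidt and Strauss (1975), which is our complete-data model; see also Honoré et al. (2023). They observe both binary variables, whereas here one of them hides the other.

Moreover, the ROC curve is an average over the cluster effects. Even with complete data, averages such as marginal effects in the fixed effects logit model are generally only partially identified (Davezies, D'Haultfœuille and Laage, 2021).

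We make three contributions. First, we identify the common parameters from clusters of size three or more, with no instrument and no assumption on the cluster effects. Second, we construct an observable quantity whose conditional mean is exactly a patient's disease probability whenever someone in the cluster is verified. This identifies the ROC curve. Third, we determine the minimax rate, including its logarithmic factor. The rate is governed by the number verified per cluster, and not by the cluster size.

Several ideas are borrowed. Conditioning on a count goes back to Rasch (1960). Seeking functions of the data whose means are free of fixed effects is the functional differencing approach of Bonhomme (2012), and Aguirregabiria and Carro (2021) identify certain averages in dynamic logit models in a related way. Our verification moments use an exponential tilting identity, as in Shao and Wang (2016). Slow rates caused by little within-cluster variation were studied for linear panels by Graham and Powell (2012).

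Section 2 presents the model, the identifiability results and the estimators. Section 3 gives the rates and limiting distributions, and Section 4 concludes. Conditions are listed in the Appendix, and all proofs are in the supplementary material that follows it.

## 2. Proposed method

### 2.1 Model setup

We observe $n$ independent and identically distributed clusters of fixed size $m$. Member $t$ of a generic cluster has biomarker $X_t$, covariates $V_t$, disease status $Y_t$ and verification indicator $R_t$. The status is recorded only when $R_t=1$. Put $W_t=(X_t,V_t^T)^T\in\mathbb R^d$ and stack these vectors into $W$.

The cluster has unobserved effects $(a,b)$. Given $(W,a,b)$, the pairs $(Y_t,R_t)$ are independent, with

$$P(Y_t=1\mid R_t=1,W,a,b)=\frac1{1+\exp(a+\mu^TW_t)}, \tag{2}$$

$$P(R_t=1\mid Y_t,W,a,b)=\frac1{1+\exp(b+\psi^TW_t+\beta Y_t)}. \tag{3}$$

The distribution of $(a,b)$ given $W$ is arbitrary. Constant $a$ and $b$ give the model of Hu, Yu and Li (2024). Write $\theta=(\mu^T,\psi^T,\beta)^T$, let $\mu_1$ be the coefficient of $X_t$ in (2), and set

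$$A=e^a,\quad B=e^b,\quad \rho=e^\beta,\quad u_t=e^{\mu^TW_t},\quad q_t=e^{\psi^TW_t},\quad \ell_t=\rho+Au_t .$$

The values $(1,1),(0,1),(1,0),(0,0)$ of $(Y_t,R_t)$ have probabilities proportional to the weights

$$1,\qquad Au_t,\qquad Bq_t\rho,\qquad Bq_tAu_t .$$

Let $S=\{t:R_t=1\}$ and $K=|S|$. Conditioning on $K$ removes $B$. For $|I|=K$,

$$P(Y=y,S=I\mid W,a,K)=\frac1{D_K}\prod_{t=1}^m(Au_t)^{1-y_t}\prod_{t\notin I}q_t\rho^{y_t}, \tag{4}$$

where $D_K$ is the normalizing sum.

**We take (4), with an arbitrary distribution of $(W,a,K)$, as the model.** It includes every population following (2)–(3). It also includes the subpopulation of clusters with $K\ge k$, and it allows $K$ to be set by a quota.

The target is the ROC curve for a randomly chosen member, verified or not, of a cluster from the sampled population. Thus $F_y=H_y/H_y(\infty)$, where

$$H_y(x)=m^{-1}\sum_tP(Y_t=y,\ X_t\le x).$$

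The prevalence is $\lambda=H_1(\infty)$.

### 2.2 Identifiability of model parameters

For distinct members $i,j,l$ and $y\in\{0,1\}$, define the observable functions

$$g_{ij}=R_iR_j\left\{\frac{(1-Y_i)Y_j}{u_i}-\frac{(1-Y_j)Y_i}{u_j}\right\},$$

$$g_{ijly}=R_l\,1(Y_l=y)\left\{\frac{(1-R_i)R_j\rho^{Y_j}}{q_i}-\frac{(1-R_j)R_i\rho^{Y_i}}{q_j}\right\}.$$

The first exchanges the disease statuses of two verified members. The second exchanges the verification statuses of two members while recording the disease status of a third. Collect all of them in a vector $g(\theta)$.

**Theorem 1.**

(a) *Let $m\ge3$ and suppose Conditions C1 and C2 hold. Then $E\{g(\theta')\mid W\}=0$ almost surely if and only if $\theta'=\theta$. Hence $\theta$ is identifiable.*

(b) *Let $m=2$ and let $W$ be bounded. For any $\mu,\psi$ and $\beta\ne\beta'$, there are two populations following (2)–(3), with non-ignorability parameters $\beta$ and $\beta'$, that have the same observed-data distribution and different prevalences.*

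### 2.3 Estimation of model parameters

Let $\mathbb P_n$ denote the average over clusters. Following the integrated moment approach of Bierens (1990) and Domínguez and Lobato (2004), we use

$$\hat\theta=\arg\min_{\theta'\in\Theta}\int_{[-1,1]^{md}}\big|\mathbb P_n\{g(\theta')e^{\omega^TW}\}\big|^2d\omega , \tag{5}$$

where $\Theta$ is the compact set given in the Appendix.

### 2.4 Estimation of ROC curve and AUC

Knowing $\theta$ does not permit the usual imputation, because $P(Y_t=1\mid R_t=0,W,a)=\rho/(\rho+Au_t)$ involves the unknown $A$.

Consider instead a set $J$ of $K+1$ members, and the $K+1$ ways of verifying all but one of them. After division by known factors, the probability of leaving out $j$ is proportional to $\rho+Au_j$. The part in which $j$ is diseased is proportional to $\rho$. That part is therefore the intercept of a regression on $u_j$ within $J$.

To use this observation, let $\bar u_J$ be the mean of $u_j$ over $J$. For $h\ge0$, put

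$$\Delta_J^2=\sum_{j\in J}(u_j-\bar u_J)^2,\qquad w_{j,J}=\frac1{|J|}-\frac{\bar u_J(u_j-\bar u_J)}{\Delta_J^2+h^2}.$$

Let $e_\nu(I)$ be the elementary symmetric polynomial of degree $\nu$ in $(u_i)_{i\in I}$, with $e_0=1$. Let $N$ be the number of verified healthy members. Writing $J_j=S\cup\{j\}$, define

$$Y_t^h(\theta)=R_tY_t+\sum_{j\notin S}1(t\in J_j)\,w_{j,J_j}\,\frac{q_t\,e_N(J_j\setminus\{t\})}{q_j\,e_N(S)} . \tag{6}$$

**Proposition 1.** *Suppose $K\ge1$, and either $h>0$ or the $u_j$ are distinct. Then*

$$E(Y_t^h\mid W,a,K)=P(Y_t=1\mid W,a,K)+\sum_{J\ni t,\ |J|=K+1}P(S=J\setminus\{t\},Y_t=1\mid W,a,K)\,\frac{A\bar u_J}{\rho}\,\frac{h^2}{\Delta_J^2+h^2}.$$

*In particular, $Y_t^0$ is exactly unbiased for every value of the cluster effect.*

For example, take $m=2$, $K=1$, $(u_1,u_2)=(1,2)$ and $q_1=q_2=1$. The four possible observations are as follows.

| Observation | Probability $\times D_1$ | $Y_1^0$ |
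|---|---|---|
| Member 1 verified, diseased | $\rho+2A$ | $0$ |
| Member 1 verified, healthy | $A(\rho+2A)$ | $-2$ |
| Member 2 verified, diseased | $\rho+A$ | $2$ |
| Member 2 verified, healthy | $2A(\rho+A)$ | $2$ |

The mean of $Y_1^0$ is $2(\rho+A+A\rho)/D_1$, which equals $P(Y_1=1\mid W,a,K)$ for all $A$ and $\rho$.

**Theorem 2.**

(a) *Under the assumptions of Theorem 1(a), if $K\ge1$ almost surely, then $\lambda$, $F_0$, $F_1$, the ROC curve and the AUC are identifiable.*

(b) *Clusters with $K=0$ can destroy identifiability even when $\theta$ is known. For any $\theta$ with $\mu_1\ne0$, there are two populations following (2)–(3) with this $\theta$ that have the same observed-data distribution and different AUCs.*

Under (2)–(3), the data thus determine the ROC curve for all patients in clusters where anyone was verified, but in general not for the entire population.

For estimation, take $h=n^{-1/3}$ and $\hat Y_t=Y_t^h(\hat\theta)$. Set

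$$\hat H_1(x)=\mathbb P_n\,\frac1m\sum_t\hat Y_t1(X_t\le x),\qquad \hat H_0(x)=\mathbb P_n\,\frac1m\sum_t(1-\hat Y_t)1(X_t\le x).$$

The functions $\check F_y=\hat H_y/\hat H_y(\infty)$ need not be monotone, so we use

$$\hat F_y(x)=\min\Big\{1,\ \sup_{x'\le x}\check F_y(x')\Big\}.$$

If $\hat H_y(\infty)\le0$, any distribution function may be used. Substituting $\hat F_0$ and $\hat F_1$ into (1) gives $\widehat{ROC}$ and $\widehat{AUC}$.

## 3. Asymptotic properties

Let $k\ge1$ and $m\ge\max(3,k+1)$. Denote by $\mathcal P_k$ the class of distributions satisfying (4) and Condition C3 with $K\ge k$ almost surely. Define

$$r_n=\begin{cases}n^{-1/3},&k=1,\\ (\log n/n)^{1/2},&k=2,\\ n^{-1/2},&k\ge3.\end{cases}$$

**Theorem 3.**

(a) *Uniformly over $\mathcal P_k$, we have $\hat\theta-\theta=O_p(n^{-1/2})$ and*

$$|\widehat{AUC}-AUC|\le\sup_{0<s<1}|\widehat{ROC}(s)-ROC(s)|=O_p(r_n).$$

(b) *If the constant $M$ in C3 is large enough, there is $c>0$ such that*

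$$\liminf_{n\to\infty}\ \inf_{\widetilde{AUC}}\ \sup_{P\in\mathcal P_k}P\big(|\widetilde{AUC}-AUC|\ge c\,r_n\big)\ge\tfrac14,$$

*where the infimum is over all estimators. The same bound holds for the ROC curve in supremum norm. It persists when $\theta$ is any known value with $\mu_1\beta\ne0$, the distribution of $W$ is known, and the clusters follow (2)–(3) restricted to $K\ge k$.*

The three rates have a simple origin. The weights in (6) are of order $1/\Delta_J$, and $k+1$ continuous scores lie within distance $\delta$ of each other with probability of order $\delta^k$. Hence $\Delta_J^{-2}$ is integrable exactly when $k\ge3$. Part (b) shows that no other method avoids this difficulty.

The slow rates are a cost of non-ignorability. If $\beta=0$ is known, then $P(R_t=1\mid Y,W,a,K)$ is free of $(Y,a)$. Its inverse then supplies bounded weights for every $K\ge1$, as in Skinner and D'Arrigo (2011).

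For the limiting distributions, let a dot denote differentiation in $\theta$. Put $\dot\Gamma(\omega)=E\{\dot g(\theta)e^{\omega^TW}\}$ and

$$\iota=-\Big(\int\dot\Gamma^T\dot\Gamma\,d\omega\Big)^{-1}\int\dot\Gamma^Tg(\theta)e^{\omega^TW}d\omega .$$

For fixed functions $\zeta_0,\zeta_1$, define

$$\Phi=\frac1m\sum_t\{Y_t^0\zeta_1(X_t)+(1-Y_t^0)\zeta_0(X_t)\},\qquad \sigma^2(\zeta_0,\zeta_1)=\operatorname{Var}\{\Phi+(E\dot\Phi)^T\iota\}.$$

**Theorem 4.** *Fix $P\in\mathcal P_k$ with $k\ge3$.*

(a) *$\sqrt n(\widehat{AUC}-AUC)\to N\{0,\sigma^2(\zeta_0,\zeta_1)\}$ in distribution, with*

$$\zeta_1(x)=\frac{F_0(x)-AUC}{\lambda},\qquad \zeta_0(x)=\frac{1-F_1(x)-AUC}{1-\lambda}.$$

*The plug-in variance estimator $\hat\sigma^2$, which uses $\hat Y_t$ in place of $Y_t^0$, is consistent.*

(b) *Let $0<s<1$ and $\xi=F_0^{-1}(1-s)$. Suppose $F_0,F_1$ have derivatives $f_0,f_1$ at $\xi$. Then $\sqrt n\{\widehat{ROC}(s)-ROC(s)\}\to N\{0,\sigma^2(\zeta_0,\zeta_1)\}$ in distribution, with*

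$$\zeta_1(x)=\frac{F_1(\xi)-1(x\le\xi)}{\lambda},\qquad \zeta_0(x)=\frac{f_1(\xi)}{f_0(\xi)}\,\frac{1(x\le\xi)-F_0(\xi)}{1-\lambda}.$$

When $\sigma>0$, part (a) gives the confidence interval $\widehat{AUC}\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$.

## 4. Conclusion

The logistic model for non-ignorable verification remains identifiable when both intercepts vary freely across small clusters, and its regression parameters can still be estimated at the parametric rate. For the ROC curve, once those parameters are identified, one verified member per cluster gives identification and three give the parametric rate. This offers a concrete guide for setting verification quotas.

The results here are theoretical, and finite-sample performance has not been examined. We do not claim that the variance in Theorem 4 is efficient. Confidence intervals for $k=1,2$ remain to be developed.

## Appendix: Regularity conditions

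**C1.** Given $(V_1,\dots,V_m)$, the vector $(X_1,\dots,X_m)$ has a Lebesgue density. Also $\mu_1\ne0$, and $\delta^T(W_1-W_2)=0$ almost surely only if $\delta=0$.

**C2.** $P(2\le K\le m-1\mid W)>0$ almost surely.

**C3.** Fix $M>1$ and a compactly supported distribution $\Pi_V$ with nonsingular covariance matrix. Let $\Pi=(\mathrm{Uniform}[0,1]\otimes\Pi_V)^{\otimes m}$. The distribution of $W$ has a $\Pi$-density with values in $[1/M,M]$, and

$$|a|\le M,\qquad |\theta|\le M,\qquad |\mu_1|\ge 1/M,\qquad P(2\le K\le m-1\mid W)\ge1/M .$$

In (5) we take $\Theta=\{|\theta'|\le2M\}$.

Condition C2 is automatic under (2)–(3) when $m\ge3$. Condition C3 implies C1 and C2. It allows discrete covariates, and it imposes no smoothness on the distribution of $a$ given $W$.

## Supplementary material

Primes indicate evaluation at a trial parameter $\theta'$. We write $\eta_t=\mu^TW_t$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $h$ or $P\in\mathcal P_k$.

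### S1. Proof of Theorem 1

**Lemma 1.** *Let $\Lambda$ be a nonzero measure on $(0,\infty)$ with finite moments of orders $0$ to $3$. There is $A_*>0$ at which every polynomial $Q$ of degree at most two with $\int Q\,d\Lambda=\int AQ\,d\Lambda=0$ vanishes.*

*Proof.* If $\Lambda$ is concentrated at one point, take that point. Otherwise no nonzero linear $Q$ satisfies both equations, since it would have $\int Q^2d\Lambda=0$. The solutions therefore form a space of dimension at most one. A nonzero solution integrates to zero, so it has a positive root. ∎

**Lemma 2.** *Assume C1. Let $\varphi$ be bounded and real-analytic on $\mathbb R$, and let $\delta\in\mathbb R^d$. Suppose that, for almost every $W$, there is $a_*$ for which $\varphi(a_*+\eta_t)-\delta^TW_t$ takes the same value for $t=1,2,3$. Then $\varphi$ is constant and $\delta=0$.*

*Proof.* Suppose $\varphi$ is not constant, and condition on $V_1,\dots,V_m$. With $\kappa=\delta_1/\mu_1$, we have $\delta^TW_t=\kappa\eta_t+c_t$ for constants $c_t$. The function $\chi(z)=\varphi(z)-\kappa z$ is analytic and nonconstant. The point with coordinates $z_t=a_*+\eta_t$ lies in

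$$\mathcal Z=\{z\in\mathbb R^3:\chi(z_1)-c_1=\chi(z_2)-c_2=\chi(z_3)-c_3\}.$$

The critical points of $\chi$ are isolated, its level sets are countable, and it has a smooth inverse on each interval free of critical points. Parametrizing by the common value shows that $\mathcal Z$ is a countable union of points and smooth curves. Its image under $z\mapsto(z_2-z_1,z_3-z_1)$ is therefore Lebesgue-null in the plane.

This image must contain $(\eta_2-\eta_1,\eta_3-\eta_1)$, which has a conditional density, a contradiction. So $\varphi$ is constant, and C1 gives $\delta=0$. ∎

*Part (a).* By (4),

$$E\{g_{ij}(\theta')\mid W\}=\gamma_{ij}(W)\,(u_i/u_i'-u_j/u_j'), \tag{7}$$

where $\gamma_{ij}$ is free of $\theta'$ and is positive by C2. This vanishes at $\mu'=\mu$, and by C1 it vanishes for $(i,j)=(1,2)$ only there.

Now fix a triple $\{i,j,l\}$ and consider its outcomes with exactly one unverified member. Sum (4) over the other $m-3$ members and integrate over $(a,K)$ given $W$. The probability of each such outcome is then the integral of its weight, with $B$ omitted, against a single measure $\Lambda_W(dA)$. This measure is nonzero by C2. Its moments of orders $0$ to $3$ are finite, being multiples of probabilities. Hence

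$$E\{g_{ijly}(\theta')\mid W\}=\int(Au_l)^{1-y}Q_{ij}(A)\,d\Lambda_W, \tag{8}$$

where

$$Q_{ij}(A)=\frac{q_i}{q_i'}(\rho+Au_i)(\rho'+Au_j)-\frac{q_j}{q_j'}(\rho+Au_j)(\rho'+Au_i).$$

At $\theta'=\theta$, the polynomial $Q_{ij}$ is zero.

Conversely, suppose (8) vanishes for both values of $y$ and all orderings of $\{1,2,3\}$. By Lemma 1, $Q_{12}$ and $Q_{13}$ have a common root $e^{a_*}$. This is the hypothesis of Lemma 2 with

$$\varphi(z)=\log\frac{\rho+e^z}{\rho'+e^z},\qquad \delta=\psi'-\psi .$$

Thus $\rho'=\rho$ and $\psi'=\psi$, which proves (a).

We will also need the following first-order version:

$$E\{\dot g(\theta)\mid W\}\,v=0\ \text{ almost surely}\quad\Longrightarrow\quad v=0. \tag{9}$$

Write $v=(v_\mu,v_\psi,v_\beta)$. Differentiating (7) gives $v_\mu=0$. The directional derivative of $Q_{ij}$ is

$$-v_\psi^T(W_i-W_j)\ell_i\ell_j+v_\beta\rho(\ell_i-\ell_j),$$

again a polynomial of degree at most two in $A$. Apply Lemma 1 and divide by $\ell_i\ell_j$ at the common root. Lemma 2, with $\varphi(z)=-v_\beta\rho/(\rho+e^z)$ and $\delta=v_\psi$, then gives $v_\beta=0$ and $v_\psi=0$.

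*Part (b).* Let $\varphi(z)=\log\{(\rho+e^z)/(\rho'+e^z)\}$ and

$$\bar\varphi(a,W)=\int_0^1\frac{d\varphi}{dz}\big(a+\eta_2+x(\eta_1-\eta_2)\big)\,dx .$$

This function has constant sign. It is bounded away from zero at $a=0$, because $W$ is bounded, and it tends to zero as $a\to\infty$. Choose a sufficiently small $\kappa\neq0$ of the same sign, and let $a(W)$ be the smallest positive solution of $\bar\varphi(a,W)=\kappa$. Then $b'(W)=\varphi\{a(W)+\eta_t\}-\kappa\eta_t$ is the same for $t=1,2$.

Compare the population with parameters $(\mu,\psi,\beta)$ and effects $(a(W),0)$ to the one with parameters $(\mu,\psi+\kappa\mu,\beta')$ and effects $(a(W),b'(W))$. By construction,

$$e^{b'}q_t'(\rho'+Au_t)=q_t(\rho+Au_t).$$

The three observable outcomes of each member therefore have the same weights in both populations. However, $P(Y_t=1\mid R_t=0,W)=\rho/(\rho+Au_t)$ is strictly increasing in $\rho$, so the prevalences differ. ∎

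### S2. Proofs of Proposition 1 and Theorem 2(a)

If $K=m$, then $Y_t^h=Y_t$. Otherwise, for $|J|=K+1$ put $c_J=D_K^{-1}\prod_{i\notin J}q_i\ell_i$. We abbreviate $J\setminus\{j\}$ to $J\setminus j$. Given $(W,a,K)$, equation (4) yields, for $j\in J$,

$$P(S=J\setminus j,\ N=\nu)=c_J\,q_j(\rho+Au_j)A^\nu e_\nu(J\setminus j),$$

$$P(S=J\setminus j,\ N=\nu,\ Y_j=1)=c_J\,q_j\,\rho\,A^\nu e_\nu(J\setminus j). \tag{10}$$

Indexing the sum in (6) by $J=S\cup\{j\}$, we obtain

$$E\{Y_t^h(\theta')-R_tY_t\mid W,a,K\}=\sum_{J\ni t}\sum_{\nu=0}^Kc_JA^\nu q_t'e_\nu'(J\setminus t)\sum_{j\in J}w'_{j,J}(\rho+Au_j)\frac{q_je_\nu(J\setminus j)}{q_j'e_\nu'(J\setminus j)} . \tag{11}$$

The weights satisfy

$$\sum_{j\in J}w_{j,J}=1,\qquad \sum_{j\in J}w_{j,J}u_j=\frac{\bar u_Jh^2}{\Delta_J^2+h^2}. \tag{12}$$

At $\theta'=\theta$, the inner sum of (11) is thus $\rho+A\bar u_Jh^2/(\Delta_J^2+h^2)$. By (10), the terms arising from $\rho$ add up to $P(R_t=0,Y_t=1\mid W,a,K)$. The other terms give the stated bias. This proves Proposition 1.

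Under C1 the $u_j$ are almost surely distinct. Given $W$, the variable $Y_t^0$ takes finitely many values, so

$$P(Y_t=1\mid W)=E(Y_t^0\mid W).$$

The right side is identifiable by Theorem 1(a). Integrating over $W$ identifies $H_0$ and $H_1$. ∎

### S3. Properties of $\hat\theta$

Regard $G(\theta')=g(\theta')e^{\omega^TW}$ as an element of $L^2(d\omega)$, with norm $\|\cdot\|$, and put $\Gamma_P(\theta')=E_PG(\theta')$. Each derivative of $G$ in $\theta'$ is uniformly bounded on $\Theta$. The Sobolev inequality bounds a supremum over $\Theta$ by finitely many $L^2(\Theta)$ norms of derivatives. Taking second moments gives

$$E\sup_{\theta'\in\Theta}\|(\mathbb P_n-P)G(\theta')\|\lesssim n^{-1/2}, \tag{13}$$

and the same bound holds for $\dot G$.

We claim that, for some $c>0$,

$$\|\Gamma_P(\theta')\|\ge c\,|\theta'-\theta(P)|\qquad\text{for all }P\in\mathcal P_k,\ \theta'\in\Theta. \tag{14}$$

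If not, take a sequence along which the ratio tends to zero. Pass to a subsequence on which the two parameters, the unit vector along their difference, and the distribution of $(W,a,K)$ all converge. This is possible by compactness. The constraints defining $\mathcal P_k$ are preserved by weak limits, and (4) is continuous in $(\theta,W,a)$.

The limit is thus some $P\in\mathcal P_k$ for which either $\Gamma_P(\theta')=0$ with $\theta'\ne\theta$, or $\dot\Gamma v=0$ for a unit vector $v$. By uniqueness of Laplace transforms, the corresponding conditional expectation given $W$ vanishes. This contradicts Theorem 1(a) or (9), and proves (14).

Since $\hat\theta$ minimizes (5) and $\Gamma_P(\theta)=0$,

$$c|\hat\theta-\theta|\le\|\Gamma_P(\hat\theta)\|\le2\sup_{\theta'\in\Theta}\|(\mathbb P_n-P)G(\theta')\| .$$

So $\hat\theta-\theta=O_p(n^{-1/2})$ uniformly. The point $\theta$ is interior to $\Theta$, and $\int\dot\Gamma^T\dot\Gamma\,d\omega$ is invertible by (9). Expanding the first-order condition for (5) gives

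$$\hat\theta-\theta=\mathbb P_n\iota+o_p(n^{-1/2}). \tag{15}$$

### S4. Proof of Theorem 3(a)

Let $\Delta_*=\min_{|J|=k+1}\Delta_J$ and $Z=\Delta_*+h$. Since $\Delta_J$ increases with $J$, every set occurring in (6) has $\Delta_J\ge\Delta_*$.

Given the covariates and one biomarker in $J$, where $|J|=k+1$, the event $\Delta_J\le\delta$ confines the other $k$ biomarkers to intervals of length $O(\delta)$. Thus $P(\Delta_*\le\delta)\lesssim\delta^k$, and

$$EZ^{-p}\lesssim\begin{cases}1,&p<k,\\ \log(1/h),&p=k,\\ h^{k-p},&p>k.\end{cases} \tag{16}$$

The map $(z,h)\mapsto z_j/(|z|^2+h^2)$ is smooth away from the origin and homogeneous of degree $-1$. Also, $\Delta_*$ is Lipschitz in $\theta$. Hence, for a small constant $c$,

$$\sup_{|\theta'-\theta|\le ch}|\partial_\theta^iY_t^h(\theta')|\lesssim Z^{-1-i},\qquad i=0,1,2. \tag{17}$$

The conditional mean of the first derivative is smaller than (17) suggests:

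$$|E(\dot Y_t^h\mid W,a,K)|\lesssim Z^{-1}. \tag{18}$$

To see this, differentiate (11) at $\theta'=\theta$. Terms in which $w'_{j,J}$ is not differentiated are $O(Z^{-1})$. For the remaining terms, (12) gives

$$\sum_j\dot w_{j,J}(\rho+Au_j)=A\,\partial_\theta\Big(\frac{\bar u_Jh^2}{\Delta_J^2+h^2}\Big)-A\sum_jw_{j,J}\dot u_j=O(Z^{-1}).$$

Put $U_x=m^{-1}\sum_tY_t^h(\theta)1(X_t\le x)$. With probability tending to one uniformly, $|\hat\theta-\theta|\le ch$. Taylor's theorem then gives

$$\begin{aligned}\hat H_1(x)-H_1(x)={}&(\mathbb P_n-P)U_x+\{PU_x-H_1(x)\}+(P\dot U_x)^T(\hat\theta-\theta)\\&+\{(\mathbb P_n-P)\dot U_x\}^T(\hat\theta-\theta)+O\big(|\hat\theta-\theta|^2\,\mathbb P_nZ^{-3}\big).\end{aligned} \tag{19}$$

For any square-integrable $f$, symmetrization followed by Doob's inequality, with the clusters sorted by $X_t$, shows that

$$E\sup_x|(\mathbb P_n-P)\{f\,1(X_t\le x)\}|\le4(Ef^2/n)^{1/2}. \tag{20}$$

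Proposition 1 and (16)–(18), together with (20), give the following orders in probability for the five terms of (19). They are uniform in $x$ and $P$.

| Term | Bound | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| 1 | $(EZ^{-2}/n)^{1/2}$ | $n^{-1/3}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| 2 | $h^2EZ^{-2}$ | $n^{-1/3}$ | $n^{-2/3}\log n$ | $n^{-2/3}$ |
| 3 | $n^{-1/2}EZ^{-1}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 4 | $n^{-1}(EZ^{-4})^{1/2}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-5/6}$ |
| 5 | $n^{-1}EZ^{-3}$ | $n^{-1/3}$ | $n^{-2/3}$ | $n^{-1}\log n$ |

Thus $\|\hat H_1-H_1\|_\infty=O_p(r_n)$. The same holds for $\hat H_0$, because $\hat H_0+\hat H_1$ is the empirical distribution function of the biomarker.

Under C3, $P(Y_t=1\mid W)$ is bounded away from $0$ and $1$. So is $\lambda$, and both $F_y$ have densities bounded above and away from zero on $[0,1]$. Monotonization does not increase the uniform distance to $F_y$, so $\|\hat F_y-F_y\|_\infty=O_p(r_n)$.

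Finally, let $\hat\xi=\hat F_0^{-1}(1-s)$. Continuity of $F_0$ gives $|F_0(\hat\xi)-(1-s)|\le\|\hat F_0-F_0\|_\infty$. Since $dF_1/dF_0$ is bounded,

$$\sup_s|\widehat{ROC}(s)-ROC(s)|\lesssim\|\hat F_1-F_1\|_\infty+\|\hat F_0-F_0\|_\infty=O_p(r_n).\qquad∎$$

### S5. Proofs of Theorems 3(b) and 2(b)

Here we allow $0\le k\le m-1$. Fix $\theta$ with $\mu_1\ne0$, and assume $\beta\ne0$ if $k\ge1$. Constants may depend on $\theta$.

Under $P_0$, draw $W$ from $\Pi$ and, independently, $(a,b)$ uniformly from $[-1,1]^2$. Then draw $(Y,R)$ from (2)–(3) conditioned on $K\ge k$.

*Step 1: perturbing the cluster effects.* Given $(W,a,b)$, an event $\mathcal E$ concerning $(Y,R)$ has probability $p_{\mathcal E}(A,B)/D(A,B)$. Here $p_{\mathcal E}$ sums the weights of the outcomes in $\mathcal E\cap\{K\ge k\}$, and $D$ sums those of all outcomes with $K\ge k$. Both lie in the space $\mathcal Q$ of polynomials of degree at most $m$ in $A$ and at most $m-k$ in $B$.

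Define a linear functional on $\mathcal Q$ by evaluation at a negative value of $A$:

$$L(p)=\text{the coefficient of }B^{m-k}\text{ in }p(A_0,B),\qquad A_0=-\rho/u_1 .$$

Let $\langle\cdot\rangle$ denote the average over $(a,b)\in[-1,1]^2$. The form $\langle p\tilde p/D\rangle$ is an inner product on $\mathcal Q$. There is therefore $z\in\mathcal Q$ with $\langle pz/D\rangle=L(p)$ for all $p\in\mathcal Q$. In particular, $\langle z\rangle=L(D)$. By continuity in $W$ and compactness, $z$ is uniformly bounded on the square.

For a nonnegative function $\varepsilon(W)$ bounded by a small constant, define $P_\varepsilon$ by multiplying the conditional density of $(a,b)$ by $1+\varepsilon(W)\{z-L(D)\}$. Then

$$P_\varepsilon(\mathcal E\mid W)-P_0(\mathcal E\mid W)=\varepsilon(W)\{L(p_{\mathcal E})-L(D)P_0(\mathcal E\mid W)\}. \tag{21}$$

Each $P_\varepsilon$ is the restriction to $K\ge k$ of a population following (2)–(3). To obtain that population, reweight $(W,a,b)$ by $1/P(K\ge k\mid W,a,b)$. Under the assumptions of Theorem 3, $P_0$ and $P_\varepsilon$ belong to $\mathcal P_k$ when $M$ is large.

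*Step 2: the observed data change little.* Let $J_0=\{1,\dots,k+1\}$ and $\Delta=\Delta_{J_0}$. For $j\in J_0$,

$$|\ell_j(A_0)|=\rho\,|1-u_j/u_1|\lesssim\Delta .$$

An observable outcome with $K>k$ has $L(p_{\mathcal E})=0$. One with $K=k$ leaves some $j\in J_0$ unverified, so its polynomial has the factor $\ell_j$. Hence $|L(p_{\mathcal E})|\lesssim\Delta$ for every observable outcome, and also $|L(D)|\lesssim\Delta$.

The observable outcomes with $K\ge k$ have $P_0$-probabilities bounded below given $W$. By (21), the chi-square divergence between the observed-data distributions of one cluster satisfies

$$\chi^2\lesssim E(\varepsilon^2\Delta^2). \tag{22}$$

*Step 3: the AUC changes.* The biomarker is marginally uniform, so $E(X\mid Y=1)=\lambda/2+(1-\lambda)AUC$. Equivalently,

$$AUC=\frac12+\frac{m^{-1}\sum_tE\{Y_t(X_t-1/2)\}}{\lambda(1-\lambda)} .$$

Expanding this ratio and using (21) gives

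$$AUC(P_\varepsilon)-AUC(P_0)=E\{\varepsilon(W)\Xi(W)\}+O\{(E\varepsilon)^2\},$$

where

$$\Xi(W)=\frac1m\sum_t\zeta(X_t)\big\{L(p_{\{Y_t=1\}})-L(D)P_0(Y_t=1\mid W)\big\}.$$

Here $\zeta$ is an affine function with slope $1/\{\lambda(1-\lambda)\}$, evaluated under $P_0$.

Choose distinct $x_0,x_1\in(0,1)$ with $\zeta(x_0)\ne0$, and choose $v^\circ$ in the support of $\Pi_V$. Let $w^\circ$ have $W_t=(x_0,v^\circ)$ for $t\in J_0$ and $W_t=(x_1,v^\circ)$ otherwise.

At $w^\circ$, we have $\ell_j(A_0)=0$ for all $j\in J_0$, so $L(D)=0$. A verified set contributes to $L(p_{\{Y_t=1\}})$ only if it has size $k$ and contains $J_0\setminus t$. Therefore $L(p_{\{Y_t=1\}})=0$ for $t\notin J_0$, while for $t\in J_0$,

$$L(p_{\{Y_t=1\}})=q_1\rho\,(1-\rho)^k\prod_{j\notin J_0}q_j\ell_j(A_0)\ne0 .$$

For $k=0$, the factor $(1-\rho)^k$ is an empty product. It follows that $\Xi(w^\circ)\ne0$.

By continuity, $\Xi$ has constant sign and is bounded away from zero on an open box $\mathcal W$ around $w^\circ$. If $\varepsilon$ is supported on $\mathcal W$ and $E\varepsilon$ is small, then

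$$|AUC(P_\varepsilon)-AUC(P_0)|\gtrsim E\varepsilon . \tag{23}$$

For $k=0$ we have $\Delta=0$. Taking $\varepsilon$ to be a small multiple of $1_{\mathcal W}$ in (22) and (23) proves Theorem 2(b).

*Step 4: choosing $\varepsilon$ for $k\ge1$.* Restrict $W_1$ and the covariates to a sufficiently small part of the box. For each $j=2,\dots,k+1$, the condition $|\eta_j-\eta_1|\le c\delta$ then admits an interval of values of $X_j$ inside the box with length of order $\delta$. Together with the upper bound in S4, this gives

$$P(W\in\mathcal W,\ \Delta\le\delta)\asymp\delta^k,\qquad 0<\delta\le1 .$$

Integrating, we obtain for small $\delta$

$$E\frac{1_{\mathcal W}}{\Delta^2+\delta^2}\asymp\Psi_k(\delta),$$

where $\Psi_1(\delta)=1/\delta$, $\Psi_2(\delta)=\log(1/\delta)$, and $\Psi_k(\delta)=1$ for $k\ge3$.

Take $\delta_n=n^{-1/3}$ if $k=1$ and $\delta_n=n^{-1/4}$ otherwise. Set

$$\varepsilon(W)=\frac{c_0}{\{n\Psi_k(\delta_n)\}^{1/2}}\cdot\frac{1_{\mathcal W}}{\Delta^2+\delta_n^2}.$$

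For large $n$ we have $\varepsilon\le c_0$, so the perturbation is admissible when $c_0$ is small. By (22), $n\chi^2\lesssim c_0^2$. For small $c_0$, the two $n$-cluster distributions are therefore within total variation distance $1/2$. By (23), their AUCs differ by at least a constant times

$$\{\Psi_k(\delta_n)/n\}^{1/2}\asymp r_n .$$

An estimator with error below half this difference would identify the correct distribution. The two error probabilities of any test sum to at least $1/2$, which proves the bound for the AUC. Integrating an ROC estimator gives an AUC estimator whose error is at most the supremum error of the curve, so the ROC bound follows. ∎

### S6. Proof of Theorem 4

For $k\ge3$ we have $E\Delta_*^{-2}<\infty$. By (17) and dominated convergence, $Y_t^h\to Y_t^0$ in $L^2$ and $\dot Y_t^h\to\dot Y_t^0$ in $L^1$. Terms 2, 4 and 5 of (19) are $o_p(n^{-1/2})$.

Let $U_x^0$ denote $U_x$ with $h=0$. Using (15) and (20), we obtain, uniformly in $x$,

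$$\hat H_1(x)-H_1(x)=\mathbb P_n\{U_x^0-H_1(x)+(P\dot U_x^0)^T\iota\}+o_p(n^{-1/2}). \tag{24}$$

The functions $Y_t^0\,1(X_t\le x)$ form a Donsker class, being half-line indicators multiplied by one square-integrable function. They are also $L^2$-continuous in $x$. Hence the processes $\mathbb B_{ny}=\sqrt n(\check F_y-F_y)$, $y=0,1$, converge jointly to continuous Gaussian processes.

Monotonization is negligible. For $0\le x'\le x\le1$, the lower bound on the density of $F_y$ gives

$$\check F_y(x')-\check F_y(x)\le-c(x-x')+n^{-1/2}\{\mathbb B_{ny}(x')-\mathbb B_{ny}(x)\}.$$

The right side can be positive only if $x-x'=O_p(n^{-1/2})$. In that range it is at most $o_p(n^{-1/2})$, by asymptotic equicontinuity. Since $\check F_y(1)=1$, this also controls the truncation at one. Thus $\|\hat F_y-\check F_y\|_\infty=o_p(n^{-1/2})$.

We use two standard Hadamard derivatives (van der Vaart, 1998, Lemmas 20.10 and 21.3), in continuous directions $(\alpha_0,\alpha_1)$:

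- On pairs of distribution functions, $\int(1-F_1)\,dF_0$ has derivative $\int\alpha_0\,dF_1-\int\alpha_1\,dF_0$.
- If $f_0(\xi)>0$, the quantile $\xi=F_0^{-1}(1-s)$ has derivative $-\alpha_0(\xi)/f_0(\xi)$.

The density bounds in S4 ensure that $f_0(\xi)>0$. The delta method and (24) now express each estimation error as

$$\mathbb P_n\{\Phi+(E\dot\Phi)^T\iota\}+o_p(n^{-1/2}),$$

with the stated $\zeta_0,\zeta_1$. The summand has mean zero and finite variance, which gives both normal limits.

For variance estimation, (16) and (17) give

$$\mathbb P_n(\hat Y_t-Y_t^0)^2=o_p(1)+O_p(n^{-1}EZ^{-4})=o_p(1),$$

$$\mathbb P_n|\dot Y_t^h(\hat\theta)-\dot Y_t^0|=o_p(1)+O_p(n^{-1/2}EZ^{-3})=o_p(1).$$

The plug-in versions of $\iota$ and of the two AUC functions $\zeta_y$ are uniformly consistent by S3 and S4. The estimated influence function thus converges in empirical mean square, and $\hat\sigma^2\to\sigma^2$ in probability. ∎
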